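\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assum}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\alg}{\textsc{Retract}}

\title{Nearly Optimal Oversight from Spot Checks Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study oversight of a single untrusted model by a judge who reads only a few
bits of what the model writes. When two models debate, such spot-checking is
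known to lengthen the transcript by only a polylogarithmic factor. For one model,
the known general constructions pay a polynomial factor. We show that this is
unavoidable for judges with public coins and access to an oracle. If the model
writes $T$ bits and the judge reads $q$ of them, even adaptively, then the judge
could have decided the claim alone with $\exp(\tilde O(\sqrt{qT}))$ times as many
oracle calls. A new protocol attains this exponent. In particular, certifying an
inner product in dimension $2^K$ takes $\tilde\Theta(K^2/q)$ bits, whereas with a
second model $O(K\log K)$ bits and $O(\log K)$ reads suffice. The lower bound comes
from a new planning algorithm, \alg. Under arbitrary exogenous randomness, with
horizon $T$ and a reward of sensitivity $k$, it plays $\alpha$-optimally using
$\exp(\tilde O(\sqrt{kT/\alpha}))$ simulator calls. This improves the exponent $T$
of sparse sampling, and the new exponent is optimal up to logarithmic factors.
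\end{abstract}

\section{Introduction}

Scalable oversight asks how a judge with limited resources can check the claims of
a more capable model. The best studied proposal is debate, in which a second model
is rewarded for exposing the errors of the first \citep{irving,browncohen}. In its
theoretical treatment the judge has an oracle, which stands for human judgment or a
trusted data source. The costs are the number of oracle calls, the length of the
transcript, and the amount of it that the judge must read. Debate does very well on
the last two. \citet{cfls95} showed that the judge of any polynomial-length debate
can be made to read only $O(1)$ bits. \citet{drucker} showed that a debate judged
by a circuit of size $s$ then needs only $s\polylog s$ bits.

Debate, however, needs a second model that is honest and as able as the first.
Recent work therefore develops oversight of a \emph{single} model, or prover,
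through interactive proofs \citep{grsy,avoid}. Here the opponent is replaced by the
judge's coins. Spot-checking is still possible. \citet{cfls97} obtained $O(1)$ reads
for all of PSPACE. \citet{acy1} obtained $O(1)$ reads per round while preserving
the number of rounds, and \citet{acy2} obtained $O(1)$ reads in total for
logarithmically many rounds. All of these transformations lengthen the transcript
polynomially. To our knowledge, neither a counterpart of Drucker's theorem nor an
obstruction to one has been found.

In this work we ask: \emph{can a single prover be spot-checked at nearly no cost in
length, as a debate can?} Without an oracle, a negative answer for efficient judges
would separate P from PSPACE, so we work in the oracle model. We want an answer
with three properties: (1) it is \emph{unconditional}; (2) it allows
\emph{adaptive} judges of unlimited computing power; (3) it is \emph{tight} for
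every reading budget.

We show that a prover who writes $T$ bits, of which $q$ are read, can reduce the
number of oracle calls by a factor of at most $\exp(\tilde O(\sqrt{qT}))$
(Theorem~\ref{thm:sim}). We give a protocol that attains this exponent
(Theorem~\ref{thm:ip}). The answer to the question is therefore no. Some claims have
single-prover protocols of length $\tilde O(K)$, and debates of that length with
$O(\log K)$ reads, but need length $\tilde\Omega(K^2)$ when a single prover faces a
judge with polylogarithmically many reads. The sum-check problem is one of them
(Corollary~\ref{cor:sum}).

The lower bound is proved by an algorithm. A prover facing coins is an agent
facing exogenous randomness, and a judge who reads few bits is a reward that is
insensitive to most actions. We introduce \alg, a planner that exploits this
insensitivity. For constant sensitivity and accuracy it needs
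$\exp(\tilde O(\sqrt T))$ simulator calls (Theorem~\ref{thm:plan}), where sparse
sampling \citep{kmn} uses $\exp(\tilde\Theta(T))$. It assumes nothing about the
exogenous process. Our protocol in turn shows that no planner does substantially
better (Theorem~\ref{thm:planlb}).

\section{Preliminaries}

\paragraph{Oversight}
A \emph{claim} is a statement that is true or false for each oracle in some family.
In a \emph{$(T,q,d)$-protocol}, a prover who knows the oracle writes $T$ bits.
Between these bits, and before and after them, the judge publishes finite strings of
fresh coins on a fixed schedule. At the end the judge, who knows all the coins, reads
at most $q$ of the prover's bits and makes at most $d$ oracle calls, in any adaptive
order. If the claim is true, some prover must be accepted with probability at least
$2/3$. If it is false, no prover may be accepted with probability above $1/3$. This is
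a public-coin interactive oracle proof \citep{bcs,rrr} whose input is an oracle.

\paragraph{Games Against Nature}
Let $\Xi$ be a finite set. An \emph{environment} $\theta$ is a sequence of kernels
$\theta_t(\cdot\mid\xi_{1:t-1})\in\Delta(\Xi)$ for $t\in[T]$. At step $t$ an agent
picks $a_t\in\{0,1\}$ and then observes $\xi_t\sim\theta_t(\cdot\mid\xi_{1:t-1})$.
At the end it receives $R(\xi,a)\in[0,1]$. We write $\OPT(\theta)$ for the best
expected reward of an agent who knows $\theta$. A \emph{planner} knows $R$ but not
$\theta$. While playing one episode it may call a simulator, which takes any prefix
$\xi_{1:t}$ and returns a completion drawn from $\theta$. Knowledge of $R$ is a mild
condition, because $\xi_T$ may contain the whole reward table and our bounds do not
depend on $|\Xi|$.

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$ and $\chi^2(p'\|p)=\sum_a p'(a)^2/p(a)-1$. The symbols
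$\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in $T$ or $K$.
Distances between strings are relative Hamming distances, and the distance to the
empty set is $\infty$.

\subsection{Assumptions}

Our only assumption concerns the reward.

\begin{assum}[Sensitivity $k$]\label{ass}
For every $(\xi,a)$ there are weights $c_t(\xi,a)\ge0$ with $\sum_tc_t(\xi,a)\le k$
such that, for all $a'$,
\[
R(\xi,a')\ge R(\xi,a)-\sum_{t=1}^Tc_t(\xi,a)\,\mathbf 1[a'_t\ne a_t].
\]
\end{assum}

This holds if changing one action changes the reward by at most $k/T$. It also holds
if each $R(\xi,\cdot)$ is a decision tree of depth $k$: let $c_t(\xi,a)$ indicate
that the tree reads position $t$ on input $a$.

\section{Algorithm}\label{sec:alg}

By the minimax theorem it is enough to play well on average when $\theta$ is drawn
from a known, finitely supported prior. We fix such a prior throughout this section.
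\alg{} imitates an expert who knows $\theta$, using nested simulation. Each level of
nesting multiplies the number of calls by $\mathrm{poly}(T)$. Sparse sampling spends
one level per step, whereas \alg{} spends two levels per block of $L$ steps.

Two levels do not always suffice to imitate a block in real time. The planner
therefore keeps a private record of its play. At the end of a block it may
\emph{retract} the block, which means entering different actions in the record and
continuing as if it had played them. Retraction is needed only to the extent that two
more levels of simulation would change the posterior of the expert's actions. A
posterior on one bit cannot change much at many levels. So if the planner starts from
a random one of $J$ levels, it loses only $\tilde O(kL/J)$. Balancing $J$ against
$T/L$ gives the square root.

Let $T\ge2$, $k\ge1$ and $k/T\le\alpha\le1$. We use the parameters
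\begin{gather*}
\eta=\frac1{14T^2},\qquad \delta=\frac{\eta^3}{3T},\qquad
\lambda=\Big(16\ln\frac1\eta+1\Big)\Big\lceil\log_2\frac1\eta\Big\rceil,\qquad
L=\Big\lceil\sqrt{\alpha T/k}\Big\rceil,\\
B=\lceil T/L\rceil,\qquad J=\lceil2kL\lambda/\alpha\rceil,\qquad
\Lambda=2(J+B),\qquad M=\lceil4(T+BJ)/\delta^2\rceil .
\end{gather*}
Let $t_b=\min\{bL,T\}$. Block $b\in[B]$ consists of steps $t_{b-1}+1,\dots,t_b$, and
$b(t)$ is the block containing $t$. We call $j\in[J]$ a \emph{lane} and put
$\ell(j,b)=2(j+B-b)$.

\subsection{Views and the Expert}

A \emph{level-$0$ view} of a prefix $\xi_{1:t}$ is the prefix itself. A
\emph{level-$(\ell+1)$ view} consists of a level-$\ell$ view of the same prefix and $M$
\emph{probes}. A probe is a completion $\xi'$ drawn from the simulator, together with
a level-$\ell$ view of $\xi'_{1:i}$ for every $i>t$. All draws use fresh randomness. By
induction, a level-$\ell$ view takes at most $(3MT)^\ell$ calls.

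During the episode the planner draws a level-$\Lambda$ view of each real prefix
$\xi_{1:t}$, $0\le t\le T$. Each contains one distinguished view of the same prefix at
every lower level. Let $Y_t^\ell$ be the list of these level-$\ell$ views for the
prefixes of length at most $t$. Let $\EE_t$ denote expectation given
$(\theta,Y_t^\Lambda)$.

A \emph{table} is a random array with at most $2^{T+BJ}$ entries, and
$\|f\|=\EE\max_i|f(i)|$. An \emph{$(\ell,t)$-table} is a table that is a function of
$Y_t^\ell$. For an $(\ell,T)$-table $f$, define $\hE_tf$ as follows. In $f$, replace the
views after time $t$ by one of the $M$ probes of the level-$(\ell+1)$ view at time $t$,
and average over the probes.

\begin{lemma}\label{lem:est}
Let $\ell<\Lambda$ and let $f$ be an $(\ell,T)$-table with entries in an interval
$I\subseteq[0,2]$. Then $\hE_tf$ is an $(\ell+1,t)$-table with entries in $I$, and
$\|\hE_tf-\EE_tf\|\le\delta$.
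\end{lemma}
\begin{proof}
Given $(\theta,Y_t^\ell)$, the probes are i.i.d. Each has the law that the real
level-$\ell$ views after time $t$ have given $(\theta,Y_t^\Lambda)$. Hoeffding's maximal
inequality bounds the error by $\sqrt{2\ln(2^{T+BJ+1})/M}\le\delta$.
\end{proof}

The \emph{expert} is a fictitious agent on the same probability space. For each
$\theta$ fix a deterministic optimal policy, written so that its action at step $t$ is
a function of $\xi_{1:t-1}$. The expert plays this action, flipped independently with
probability $\eta$. Its expected reward is at least $\EE\,\OPT(\theta)-T\eta$.

After block $b$ the expert also draws \emph{flags} $F_b\in\{0,1\}^J$, one per lane. Its
\emph{record} $h_t$ before step $t$ consists of $a_{1:t-1}$ and $F_1,\dots,F_{b(t)-1}$.
We write $z_b=(a_{1:t_b},F_{1:b})$ for the record after block $b$. The flags are defined
block by block. For $t$ in block $b$, let
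\[
p_t^\ell(a\mid h)=\Pr[a_t=a\mid h_t=h,\ Y_{t-1}^\ell],
\]
with value $1/2$ when the condition has probability zero. This posterior averages over
$\theta$. It is an $(\ell,t-1)$-table with entries in $[\eta,1-\eta]$. With
$\ell=\ell(j,b)$, put
\[
D_{t,j}=\min\Big\{1,\ \chi^2\big(p_t^{\ell+2}(\cdot\mid h_t)\,\big\|\,
p_t^{\ell}(\cdot\mid h_t)\big)\Big\}.
\]
Using fresh coins, the expert sets $F_{b,j}=0$ with probability
$\prod_{t:\,b(t)=b}(1-D_{t,j})$, and $F_{b,j}=1$ otherwise. Flags do not affect its actions.

The next lemma says that flags rarely fall on the actions that matter. This is so even
though the weights $c_t$ may depend on the whole episode.

\begin{lemma}\label{lem:flags}
Under Assumption~\ref{ass}, the expert's actions and flags satisfy
\[
\frac1J\sum_{j=1}^J\EE\sum_{t=1}^Tc_t(\xi,a)F_{b(t),j}\le\frac{kL\lambda}J+kT\eta .
\]
\end{lemma}

The proof is in Appendix~\ref{app:flags}.

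\subsection{Imitating One Block via Reward Weighting}

Fix a lane $j$ and a block $b$ with steps $s+1,\dots,e$, and let $\ell=\ell(j,b)$. A record
after the block has the form $(z,w,F)$, where $z$ is the earlier record,
$w=(w_{s+1},\dots,w_e)$ lists the new actions and $F\in\{0,1\}^J$ the new flags. Suppose
that an $(\ell,e)$-table $g(z,w,F)\in[0,1]$ scores such records. We want to score as well
as the expert does.

For a sequence $\pi=(\pi_t)$ of tables of action probabilities and a table $f(z,w)$, define
\[
[\pi,f]_t(z,w_{\le t})=\sum_{w_{>t}}f(z,w)\prod_{i=t+1}^e\pi_i(w_i\mid z,w_{<i}),
\qquad s\le t\le e.
\]
This averages over the remaining actions with all views held fixed.

\begin{algorithm}[t]
\caption{One Block $(g,j,b)$}\label{alg:block}
\begin{algorithmic}[1]
\STATE $m(z)=\max\{g(z,w,F): w\in\{0,1\}^{e-s},\ F_j=1\}$ \hfill (best score with retraction)
\STATE $\bar g(z,w)=\max\big\{m(z),\ \max_{F:F_j=0}g(z,w,F)\big\}$ \hfill (best score after playing $w$)
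\STATE $G(z,w)=\bar g(z,w)-m(z)+\eta$, and $p=(p_t^\ell)_{s<t\le e}$
\FOR{$t=s+1$ to $e$}
\STATE $\hat Q_t=\hE_{t-1}[p,G]_t$, and
$\hat\pi_t(a\mid h)\propto p_t^\ell(a\mid h)\,\hat Q_t(h,a)$
\ENDFOR
\STATE \textbf{Output}: the policy $\hat\pi$ and the table $g^-=\hE_s[\hat\pi,\bar g]_s$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:block} takes the posterior of the expert's action and reweights it once,
by the estimated gain from not having to retract. The algorithm defines functions of the
views, which are evaluated when the views arrive. Each $\hat\pi_t$ is an $(\ell+1,t-1)$-table,
so it is available in time for step $t$. The output $g^-$ is an $(\ell+2,s)$-table with
entries in $[0,1]$. It estimates the planner's score as a function of the record at the start
of the block.

\begin{theorem}\label{thm:block}
For every $(\ell,e)$-table $g$ with entries in $[0,1]$, the output of
Algorithm~\ref{alg:block} and the expert's records satisfy
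\[
\EE\,g^-(z_{b-1})\ge\EE\,g(z_b)-4(e-s)\eta .
\]
\end{theorem}

The proof, in Appendix~\ref{app:block}, tracks the geometric mean of the values before and after
reweighting. Reweighting is what allows flags with probability of order $\chi^2$. Comparing the
two posteriors in total variation would cost $\sqrt{\chi^2}$.

\subsection{Planning with Retractions}

Since $\ell(j,b)+2=\ell(j,b-1)$, the output for block $b$ is a valid input for block $b-1$.
Algorithm~\ref{alg:main} chains the blocks in this way. It starts from the score
\begin{equation}\label{eq:gB}
g_B(z)=\min\big\{R(\xi,a'):\ a'\text{ agrees with the actions in $z$ on each block $b$ with }F_{b,j}=0\big\},
\end{equation}
which assumes the worst about every retracted block.

\begin{algorithm}[t]
\caption{\alg}\label{alg:main}
\begin{algorithmic}[1]
\STATE Draw $j$ uniformly from $[J]$, and define $g_B$ by \eqref{eq:gB}
\FOR{$b=B$ down to $1$}
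\STATE Let $(\hat\pi_t)_{b(t)=b}$ and $g_{b-1}$ be the output of Algorithm~\ref{alg:block} on $(g_b,j,b)$
\ENDFOR
\STATE Let $\tilde z_0$ be the empty record
\FOR{$b=1$ to $B$}
\STATE At each step $t$ of the block, play $w_t\sim\hat\pi_t(\cdot\mid\tilde z_{b-1},w_{<t})$
\STATE Choose $(w',F)$ to maximize $g_b(\tilde z_{b-1},w',F)$, subject to $w'=w$ or $F_j=1$
\STATE Set $\tilde z_b=(\tilde z_{b-1},w',F)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Algorithm~\ref{alg:main}}

\begin{theorem}[Sample Complexity of \alg]\label{thm:plan}
Let $T\ge2$, $k\ge1$ and $k/T\le\alpha\le1$, and let $R$ satisfy Assumption~\ref{ass}. There is a
planner that makes at most
\[
\exp\Big(O\big(\sqrt{kT/\alpha}\,\log^3T\big)\Big)
\]
simulator calls and has expected reward at least $\OPT(\theta)-\alpha$ in every environment $\theta$.
\end{theorem}

The proof is in Appendix~\ref{app:plan}. It shows that Algorithm~\ref{alg:main} meets the bound on
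average under any prior, and then applies the minimax theorem. The guarantee concerns simulator calls
only, and we make no claim about running time.

\section{The Gap Between Debate and a Single Prover}

A judge can run the planner in place of the prover. This limits how useful any prover can be.

\begin{theorem}[Limit on What a Prover Can Save]\label{thm:sim}
Let $T\ge2$ and $1\le q\le T$. If a claim has a $(T,q,d)$-protocol, then it can be decided without a
prover, with error at most $1/3$, using $d\cdot\exp(O(\sqrt{qT}\log^3T))$ oracle calls.
\end{theorem}
\begin{proof}
Form a game of horizon $7T$ by placing $6T$ dummy actions before the prover's bits. Let $\xi_t$ be the
coins published after action $t$. Append to the last symbol the judge's verdict as a function of the
prover's bits, and let the reward be that verdict. The oracle then determines an environment. Given the
oracle and the coins, the verdict is a decision tree of depth $q$, so Assumption~\ref{ass} holds with
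$k=q$. The tree can be computed with $2^qd$ oracle calls by trying every sequence of answers. This is the
cost of one simulator call, and of the real episode.

Run the planner of Theorem~\ref{thm:plan} with $\alpha=1/6$. If the claim is true, it is accepted with
probability at least $1/2$. If the claim is false, it is accepted with probability at most $1/3$, because
it is a legitimate prover. A constant number of repetitions decides the claim. Finally,
$2^q\le\exp(\sqrt{qT})$.
\end{proof}

We now show that the exponent is attained. Let $K$ be large and let $\FF$ be a prime field with
$K^3\le|\FF|\le2K^3$. In the \emph{inner product problem} the oracle holds $u,v\in\FF^{2^K}$. A call
returns one linear measurement of $u$ or of $v$, and the claim is $\langle u,v\rangle=\sigma$ for a given
$\sigma\in\FF$. For example, $u$ may list a model's predictions and $v$ the labels, with the judge keeping
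only linear sketches of both, as in \citet{cty}.

\begin{proposition}\label{prop:critic}
The inner product problem has a $(T,T,2)$-protocol with $T=O(K\log K)$. Suppose that an opposing model may
append $O(\log K)$ bits. Then a judge with $O(\log K)$ reads and two calls always accepts the honest prover
of a true claim. Against any prover of a false claim, the opponent can make this judge reject with
probability at least $2/3$.
\end{proposition}

This is the standard halving protocol, with the opponent pointing to a failed check. Without the opponent,
the same reading budget requires a quadratically longer transcript.

\begin{theorem}[Optimal Length for Every Reading Budget]\label{thm:ip}
There is an absolute constant $q_0$ such that, for all large $K$ and $q_0\le q\le K$:
\begin{enumerate}
\item every $(T,q,2^{K/2})$-protocol for the inner product problem has $T=\Omega\big(K^2/(q\log^6K)\big)$;
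\item there is a $(T,q,O(K))$-protocol with $T\le(K^2/q)\polylog K$.
\end{enumerate}
\end{theorem}

Both results are proved in Appendix~\ref{app:ip}. The halving protocol cannot be spot-checked as it stands,
because a prover who cheats in one round escapes a judge who skips that round. Our protocol attempts many
halving steps in every round and links the rounds by a depth-robust graph. A false claim then survives unless
the prover cheats in an $\Omega(1/q)$ fraction of the rounds.

\section{Case Study}

We give two further consequences, one for verification and one for planning.

\subsection{Sum-Check}

In the \emph{sum-check problem} the oracle evaluates a polynomial $f:\FF^K\to\FF$ of degree at most two in each
variable. The claim is $\sum_{x\in\{0,1\}^K}f(x)=0$. The protocol of \citet{lfkn} uses $O(K\log K)$ bits and one
call, and its checks form a circuit of size $\tilde O(K)$. A single-prover version of Drucker's theorem that
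treats $f$ as a black box would therefore give length $\tilde O(K)$ with $O(1)$ reads.

\begin{corollary}\label{cor:sum}
Every $(T,q,2^{K/2})$-protocol for the sum-check problem with $q\ge1$ has $qT=\Omega(K^2/\log^6K)$.
\end{corollary}
\begin{proof}
Deciding the claim without a prover takes $2^K$ calls (cf.\ \citealp{jkrs}), by the following argument. Suppose
the sum is a linear combination of evaluations at $n$ points. Apply this identity to $e_xe_y$, where $e_x$ is the
multilinear indicator of $x\in\{0,1\}^K$. It writes the identity matrix of order $2^K$ as a sum of $n$ matrices of
rank at most one, so $n\ge2^K$. Hence, for a uniformly random $f$, the sum remains uniform after fewer than $2^K$
adaptive calls. Theorem~\ref{thm:sim} now gives $\sqrt{qT}\log^3T=\Omega(K)$. This proves the bound when
$T\le K^2$, and otherwise it is immediate.
\end{proof}

\subsection{Planning When No Single Decision Is Critical}

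In many allocation and scheduling problems, one decision changes the normalized total reward by $O(1/T)$.
Theorem~\ref{thm:plan} applies to all such problems with binary decisions, whatever the law of the demands. It is
tight already for this class.

\begin{theorem}\label{thm:planlb}
There are absolute constants $\alpha_0,C>0$ such that the following holds for large $T$, $k\ge1$ and
$k/T\le\alpha\le\alpha_0$. There is a reward that changes by at most $k/T$ when one action changes, for which any
planner with expected reward at least $\OPT(\theta)-\alpha$ for all $\theta$ needs at least
$\exp(\sqrt{kT/\alpha}/\log^CT)$ simulator calls.
\end{theorem}

The proof is in Appendix~\ref{app:planlb}. In this range, the minimax number of calls is therefore
$\exp(\tilde\Theta(\sqrt{kT/\alpha}))$.

\section{Discussion on Related Work}

The closest earlier results are the spot-checkable proofs of \citet{cfls97} and \citet{acy1,acy2}, and the
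efficient debates of \citet{drucker}. The idea of extending many partial proofs in each round, so that no round is
critical, appears in \citet{cfls97} and \citet{acy2}. We combine it with the inner product folding of
\citet{bootle} and the graphs of \citet{egs}, which \citet{mmv} used to spot-check sequential work. \citet{abcy}
prove barriers for interactive oracle proofs through transformations between proof systems. \citet{ccmtv} prove
lower bounds for streaming verification in terms of the number of rounds. Theorem~\ref{thm:sim} places no
restriction on the number of rounds.

Games against nature are due to \citet{papa}. Sparse sampling \citep{kmn} and scenario trees \citep{shapiro} use a
number of samples exponential in the horizon. The lower bound of \citet{kmn} relies on transitions that depend on the
actions, so it does not apply here. Better guarantees are known under additional structure, for example in optimal
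stopping \citep{chen} or when planning in hindsight is nearly unbiased \citep{sinclair}.

Several ingredients of Section~\ref{sec:alg} have precedents. Comparing a learner with an expert through test
functions generated by repeated backups is used in imitation learning by \citet{sun}. The update in
Algorithm~\ref{alg:block} is the reward weighting of \citet{dayan}. Sampling from the posterior of the optimal action
and charging errors to information is the approach of \citet{russo}. Choosing a level of a hierarchy at which little
more is learned is the entropy increment argument of \citet{tao} and \citet{rt}.

\section{Conclusion and Future Work}

We determined, up to logarithmic factors in the exponent, how much a single spot-checked prover can save a
public-coin judge. We also determined how many simulated scenarios are needed to plan with an insensitive reward. In
both cases the exponent grows as the square root of the length. As a result, removing the opponent from a debate can
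cost a quadratic factor in length, even for claims that one prover could establish concisely to a judge who reads
everything.

Our results do not cover judges whose messages depend on hidden coins and on the bits already read. They also do not
rule out transformations that use the code of the oracle. For sum-check with polynomially many evaluations we prove
only the lower bound. It would be interesting to find classes of rewards for which the planning bound can be met in
comparable running time.

\appendix

\section{Proof of Lemma~\ref{lem:flags}}\label{app:flags}

Fix $t$ and let $b=b(t)$. We first show that
\begin{equation}\label{eq:tail}
\Pr\Big[\sum_{j=1}^JD_{t,j}>\lambda\Big]\le\eta .
\end{equation}
For $0\le j\le J$, let $\mathcal G_j$ be generated by $h_t$ and $Y_{t-1}^{2(j+B-b)+2}$. These $\sigma$-fields increase
with $j$. So $\rho_j(a)=\Pr[a_t=a\mid\mathcal G_j]$ is a martingale with values in $[\eta,1]$, and
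$D_{t,j}=\min\{1,\chi^2(\rho_j\|\rho_{j-1})\}$.

For $x>0$ we have $\min\{1,(x-1)^2\}\le4(x-1-\ln x)$. Indeed, on $(0,2]$ the function $4(x-1-\ln x)-(x-1)^2$ is
minimized at $x=1$, and $x-1-\ln x$ increases for $x\ge2$. With $x_{j,a}=\rho_j(a)/\rho_{j-1}(a)$ this gives
\[
D_{t,j}\le\sum_a\min\{1,(x_{j,a}-1)^2\}\le4\sum_a(x_{j,a}-1-\ln x_{j,a}).
\]
The terms $x_{j,a}-1$ have conditional mean zero and the logarithms telescope. Hence, for every $i$,
\[
\EE\Big[\sum_{j>i}D_{t,j}\ \Big|\ \mathcal G_i\Big]\le8\ln(1/\eta).
\]
Scan $j=1,\dots,J$, and close a segment whenever the sum of $D_{t,j}$ over the current segment exceeds
$16\ln(1/\eta)$. By Markov's inequality at these stopping times, each new segment is closed with conditional probability
at most $1/2$. Each segment has sum at most $16\ln(1/\eta)+1$. A total above $\lambda$ therefore requires at least
$\lceil\log_2(1/\eta)\rceil$ closed segments, which proves \eqref{eq:tail}.

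The coins used to draw $F_b$ are independent of $(\xi,a)$ and of the variables $D_{i,j}$ of block $b$, taken jointly. Also
$1-\prod_i(1-D_{i,j})\le\min\{1,\sum_iD_{i,j}\}$. So the quantity in the lemma is at most
\[
\EE\sum_{t=1}^Tc_t(\xi,a)\,\min\Big\{1,\ \frac1J\sum_{i:\,b(i)=b(t)}\ \sum_{j=1}^JD_{i,j}\Big\}.
\]
By \eqref{eq:tail}, with probability at least $1-T\eta$ every one of these minima is at most $L\lambda/J$. Since
$\sum_tc_t\le k$, the lemma follows. \qed

\section{Proof of Theorem~\ref{thm:block}}\label{app:block}

Write $p_t=p_t^\ell$. The entries of $G$ lie in $[\eta,2]$.

\paragraph{Exact reweighting}
Define the following tables, which may depend on $\theta$:
\begin{gather*}
V_t=\EE_t[p,G]_t,\qquad Q_t=\EE_{t-1}V_t,\qquad
\pi_t(a\mid h)=\frac{p_t(a\mid h)\,Q_t(h,a)}{V_{t-1}(h)},\\
V'_t=\EE_t[\pi,G]_t,\qquad Q'_t=\EE_{t-1}V'_t .
\end{gather*}
Since $V_{t-1}(h)=\sum_ap_t(a\mid h)Q_t(h,a)$, each $\pi_t(\cdot\mid h)$ is a distribution. Likewise
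$V'_{t-1}(h)=\sum_a\pi_t(a\mid h)Q'_t(h,a)$, so
\begin{equation}\label{eq:prod}
V_{t-1}(h)V'_{t-1}(h)=\sum_ap_t(a\mid h)\,Q_t(h,a)Q'_t(h,a).
\end{equation}
We have $V_e=V'_e=G$. If $V'_t\ge V_t$, then $Q'_t\ge Q_t$, and \eqref{eq:prod} with Jensen's inequality gives
$V_{t-1}V'_{t-1}\ge V_{t-1}^2$. By backward induction, $V'_s\ge V_s$.

\paragraph{Approximation}
Lemma~\ref{lem:est} gives $\|\hat Q_t-Q_t\|\le\delta$. On $[\eta,2]^2$, both partial derivatives of
$(Q(0),Q(1))\mapsto p(1)Q(1)/\sum_ap(a)Q(a)$ are at most $1/(4\eta)$ in absolute value. Hence
$\|\hat\pi_t-\pi_t\|\le\delta/(2\eta)$. Replacing the action probabilities one step at a time shows that, for any table $f$
with entries in $[0,2]$,
\begin{equation}\label{eq:swap}
\big\|[\hat\pi,f]_t-[\pi,f]_t\big\|\le2T\cdot\frac\delta{2\eta}=\frac{\eta^2}3 .
\end{equation}
Let $\hat Q'_t=\hE_{t-1}[\hat\pi,G]_t$, where the estimate is taken at level $\ell+2$. Conditional expectation does not
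increase $\|\cdot\|$, so $\|\hat Q'_t-Q'_t\|\le\delta+\eta^2/3$. Put $\phi_t=\sqrt{Q_tQ'_t}$ and
$\hat\phi_t=(\hat Q_t\hat Q'_t)^{1/2}$. Then $\hat\phi_t$ is an $(\ell+2,t-1)$-table. The map $(x,y)\mapsto\sqrt{xy}$ is
$1/\eta$-Lipschitz in each argument on $[\eta,2]^2$, so
\begin{equation}\label{eq:phi}
\|\hat\phi_t-\phi_t\|\le(2\delta+\eta^2/3)/\eta\le\eta .
\end{equation}

\paragraph{The potential}
Let $\kappa_t=\prod_{i=s+1}^t(1-D_{i,j})$ and $\Phi_t=\sqrt{V_tV'_t}\,(z_{b-1},a_{s+1:t})$, evaluated on the expert's play.
Fix $t$ in the block.

The variables $\kappa_t$, $h_t$ and $a_t$ are functions of $(\theta,Y_{t-1}^\Lambda)$ and of the expert's coins. Those coins
are independent of $\theta$ and of all views. The conditional Cauchy--Schwarz inequality therefore gives
\[
\EE[\kappa_t\Phi_t]\le\EE[\kappa_t\,\phi_t(h_t,a_t)].
\]
Next, $\kappa_t$ and $\hat\phi_t(h_t,\cdot)$ are functions of $(h_t,Y_{t-1}^{\ell+2})$. Given this pair, $a_t$ has law
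$p_t^{\ell+2}(\cdot\mid h_t)$. Using \eqref{eq:phi} to pass to $\hat\phi_t$ and back, we obtain
\[
\EE[\kappa_t\,\phi_t(h_t,a_t)]\le\EE\Big[\kappa_t\sum_ap_t^{\ell+2}(a\mid h_t)\,\phi_t(h_t,a)\Big]+2\eta .
\]
Let $\chi^2$ be the divergence in the definition of $D_{t,j}$. By Cauchy--Schwarz and \eqref{eq:prod},
\[
\sum_ap_t^{\ell+2}(a\mid h_t)\,\phi_t(h_t,a)\le
\sqrt{1+\chi^2}\,\Big(\sum_ap_t(a\mid h_t)\,\phi_t(h_t,a)^2\Big)^{1/2}=\sqrt{1+\chi^2}\;\Phi_{t-1}.
\]
Since $(1-\min\{1,\chi^2\})\sqrt{1+\chi^2}\le1$, we conclude that
$\EE[\kappa_t\Phi_t]\le\EE[\kappa_{t-1}\Phi_{t-1}]+2\eta$. Summing over the block and using $V_s\le V'_s$ yields
\begin{equation}\label{eq:dom}
\EE[\kappa_e\,G(z_{b-1},a_{s+1:e})]\le\EE\,V'_s(z_{b-1})+2(e-s)\eta .
\end{equation}

\paragraph{Conclusion}
If $F_{b,j}=1$, then $g(z_b)\le m(z_{b-1})$. If $F_{b,j}=0$, then $g(z_b)\le m(z_{b-1})+G(z_{b-1},a_{s+1:e})$. Given the views,
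the actions and the earlier flags, the second case has probability $\kappa_e$. With \eqref{eq:dom}, this gives
\[
\EE\,g(z_b)\le\EE\,m(z_{b-1})+\EE\,V'_s(z_{b-1})+2(e-s)\eta .
\]
The record $z_{b-1}$ is a function of $(\theta,Y_s^\Lambda)$ and the expert's coins, so we may replace $m$ by $\EE_sm$. As $m$
does not depend on $w$, we have $\EE_sm+V'_s=\EE_s[\pi,\bar g]_s+\eta$. By \eqref{eq:swap} and Lemma~\ref{lem:est},
$\|\EE_s[\pi,\bar g]_s-g^-\|\le\eta^2/3+\delta\le\eta$. Altogether,
\[
\EE\,g(z_b)\le\EE\,g^-(z_{b-1})+2\eta+2(e-s)\eta ,
\]
which proves the theorem because $e-s\ge1$. \qed

\section{Proof of Theorem~\ref{thm:plan}}\label{app:plan}

Fix a finitely supported prior and a lane $j$. Let $\tilde a$ denote the actions that Algorithm~\ref{alg:main} actually plays.

In block $b$ the planner attains $g_b(\tilde z_b)=\bar g(\tilde z_{b-1},w)$, where $w$ is drawn from $\hat\pi$. The record
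$\tilde z_{b-1}$ is a function of $Y_{t_{b-1}}^\Lambda$ and the planner's coins. So Lemma~\ref{lem:est} gives
\[
\EE\,g_b(\tilde z_b)=\EE\Big[\big(\EE_{t_{b-1}}[\hat\pi,\bar g]_{t_{b-1}}\big)(\tilde z_{b-1})\Big]\ge\EE\,g_{b-1}(\tilde z_{b-1})-\eta .
\]
The sequence $\tilde a$ agrees with $\tilde z_B$ on every block that is not flagged in lane $j$, so
$R(\xi,\tilde a)\ge g_B(\tilde z_B)$. The records $z_0$ and $\tilde z_0$ are both empty. Applying the last display and then
Theorem~\ref{thm:block} to all blocks, we get
\[
\EE\,R(\xi,\tilde a)\ge\EE\,g_0-T\eta\ge\EE\,g_B(z_B)-5T\eta .
\]
By Assumption~\ref{ass}, the expert's record satisfies $g_B(z_B)\ge R(\xi,a)-\sum_tc_t(\xi,a)F_{b(t),j}$. Averaging over $j$ and
using Lemma~\ref{lem:flags},
\[
\EE\,\OPT(\theta)-\EE\,R(\xi,\tilde a)\le6T\eta+kT\eta+\frac{kL\lambda}J\le\frac k{2T}+\frac\alpha2\le\alpha .
\]

Since $\alpha T/k\ge1$, we have $L\le2\sqrt{\alpha T/k}$. Hence $\Lambda=O(\sqrt{kT/\alpha}\log^2T)$ and $M=\mathrm{poly}(T)$. The
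number of calls is at most $N=(T+1)(3MT)^\Lambda$. This has the stated order and does not depend on the prior.

It remains to remove the prior. There are finitely many deterministic planners that make at most $N$ calls. For each finite set of
environments, von Neumann's minimax theorem gives a mixture of them that loses at most $\alpha$ on every environment in the set. For
each environment, the mixtures that lose at most $\alpha$ form a closed subset of a compact simplex. These sets have the finite
intersection property, so one mixture works for all environments. \qed

\section{Proofs of Proposition~\ref{prop:critic} and Theorem~\ref{thm:ip}}\label{app:ip}

\subsection{The Lower Bound}

The following lemma is the standard discrepancy bound for the inner product.

\begin{lemma}\label{lem:disc}
Let $n=2^K$. An algorithm that makes at most $n/2$ measurements has advantage $o(1)$, as $K\to\infty$, in distinguishing a uniform
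pair with $\langle u,v\rangle=\sigma$ from a uniform pair with $\langle u,v\rangle=\sigma+1$.
\end{lemma}
\begin{proof}
We may assume that the algorithm is deterministic. The inputs that produce a given sequence of answers form a product $X\times X'$ of
affine subspaces, with $|X||X'|\ge|\FF|^{3n/2}$. For a nontrivial additive character $\psi$, the matrix
$(\psi(\langle u,v\rangle))_{u,v}$ has operator norm $|\FF|^{n/2}$. Its average over $X\times X'$ therefore has modulus at most
$|\FF|^{-n/4}$. By Fourier inversion, each value of the inner product occupies a fraction $(1\pm|\FF|^{1-n/4})/|\FF|$ of $X\times X'$.
So the two distributions of the answers are within $o(1)$ in total variation.
\end{proof}

Part 1 of Theorem~\ref{thm:ip} follows. Lemma~\ref{lem:disc} and Theorem~\ref{thm:sim} give
$2^{K-1}\le2^{K/2}\exp(O(\sqrt{qT}\log^3T))$, and we may assume that $T\le K^2$.

\subsection{Folding and Gathering}

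Our protocols are built on a directed acyclic graph. Each node $x$ has vectors $u_x,v_x$ of equal length and a \emph{claimed value}
$\sigma_x$ for their inner product. The root has $u,v,\sigma$. All parents of a node have vectors of the same length. At each node
$x$ other than the root, the prover sends a message $A_x$, and then the judge publishes fresh uniform field elements. There are two kinds
of node.
\begin{itemize}
\item \emph{Folding.} Let $u^1,\dots,u^{2n}$ be the halves of the vectors $u_y$ of the $n$ parents, and let $v^1,\dots,v^{2n}$ be the
corresponding halves of the $v_y$. The honest message is the matrix $(\langle u^i,v^{i'}\rangle)_{i,i'}$. The coins are
$r,r'\in\FF^{2n}$. We set $u_x=\sum_ir_iu^i$, $v_x=\sum_ir'_iv^i$ and $\sigma_x=r^\top A_xr'$. For each parent $y$, the \emph{check} is
that the two diagonal entries belonging to $y$ sum to $\sigma_y$. A folding node without parents has zero vectors and $\sigma_x=0$.
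\item \emph{Gathering.} The honest message is the list $(\langle u_y,v_y\rangle)_y$ over the $n$ parents. The coins are $r\in\FF^n$. The
vector $u_x$ concatenates the $r_yu_y$, the vector $v_x$ concatenates the $v_y$, and $\sigma_x=r^\top A_x$. For each parent $y$, the check is
that the entry belonging to $y$ equals $\sigma_y$.
\end{itemize}
At a \emph{final} node, $u_x$ and $v_x$ are scalars. They are linear measurements of $u$ and $v$ with coefficients determined by the coins.
There we also check that $\sigma_x=u_xv_x$.

The honest message yields $\sigma_x=\langle u_x,v_x\rangle$, so on a true claim the honest prover passes all checks. Call a node \emph{wrong} if
$\sigma_x\ne\langle u_x,v_x\rangle$. Call a message \emph{lucky} if it differs from the honest message but yields the same $\sigma_x$. We use two
observations.
\begin{itemize}
\item[(a)] A message chosen before the coins of its node, and after those of its ancestors, is lucky with probability at most $2/|\FF|$. Indeed,
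luck means that a fixed nonzero polynomial of degree at most two vanishes at the coins.
\item[(b)] If $x$ has a wrong parent, and $A_x$ passes its checks and is not lucky, then $x$ is wrong. Indeed, the honest message would fail the
check for that parent, so $A_x$ is not honest.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:critic}]
Use a path of $K$ folding nodes. The prover sends $4K$ field elements and there are $K+1$ checks, each involving at most eight of them. If the claim
is false, then by (a) and (b) some check fails with probability at least $1-2K/|\FF|$. A judge alone performs all checks. Otherwise the opponent names
one check, and the judge performs only that one.
\end{proof}

\subsection{A Protocol in Which No Round Is Critical}

We use three published results.

\begin{fact}[\citealp{egs}; see also \citealp{abp}]\label{fact:egs}
There is a constant $c\in(0,1)$ such that for every large $U$ there is a directed graph $\Gamma$ on $[U]$ with the following properties. Edges go from
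smaller to larger vertices, and in-degrees are $O(\log U)$. After any set of at most $cU$ vertices is deleted, a path with at least $cU$ vertices remains.
\end{fact}

\begin{fact}[\citealp{spielman}]\label{fact:code}
There is a constant $\gamma\in(0,1)$ such that for every $n$ there is a systematic binary code with $n$ message bits, length $O(n)$, distance at least
$\gamma$, and an encoding circuit of size $O(n)$.
\end{fact}

\begin{fact}[\citealp{bss,dinur}; in this form, Lemma 2.9 of \citealp{bflr}]\label{fact:pcpp}
Let $\mathcal A$ be a set of strings recognized by a circuit of size $s$. For every $\epsilon\in(0,1)$ there is a randomized test that takes a string and
a proof of length $s\polylog s$, and reads $O(1/\epsilon)$ bits of them. Every string in $\mathcal A$ has a proof that is always accepted. A string at
distance more than $\epsilon$ from $\mathcal A$ is rejected with probability at least $0.9$, whatever the proof.
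\end{fact}

\begin{lemma}\label{lem:robust}
Let $\gamma_0=c\gamma/2$, let $K$ be large, and let $S\in[K]$. There is an interaction with $(K^2/S)\polylog K$ prover bits, in which the prover speaks
first, and a set $\mathcal A$ of valid prover strings, such that:
\begin{enumerate}
\item $\mathcal A$ is determined by the coins and by $O(K)$ measurements whose coefficients depend only on the coins. It is recognized by a circuit of size
$(K^2/S)\polylog K$.
\item If the claim is true, the honest prover's string lies in $\mathcal A$.
\item If the claim is false, then for any prover, with probability at least $0.9$, its string is at distance more than $\gamma_0/S$ from $\mathcal A$.
\end{enumerate}
Properties 2 and 3 remain true if every position of the prover's string is replaced by the same number of consecutive copies.
\end{lemma}
\begin{proof}
Choose a constant $U_0$ such that, for all $U\ge U_0$, Fact~\ref{fact:egs} applies and $cU-1-\log_2U\ge cU/2$. Let $U$ be the least power of two that is at
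least $\max\{U_0,2K/(cS)\}$. Then $U=O(K/S)$. Put $P=\lceil cU\rceil$.

\emph{The graph.} There are $S$ stages of $U$ rounds each. Round $i$ of stage $s$ handles the nodes $(s,i,h)$ for $h\in[P]$. The node $(s,i,1)$ is a gathering
node whose parents are $(s-1,i',P)$ for all $i'\in[U]$. For $s=1$, its parents are $U$ copies of the root. For $h>1$, the node $(s,i,h)$ is a folding node with
parents $(s,i',h-1)$, one for each edge $i'\to i$ of $\Gamma$. Parents thus belong to earlier rounds.

Each stage divides the length of the vectors by $2^{P-1}/U\ge2^{cU/2}$. We pad $u$ and $v$ with zeros to length $(2^{P-1}/U)^S\ge2^K$. The nodes $(S,i,P)$ then
carry scalars, and these are the final nodes. Their checks need $2U$ measurements.

\emph{The interaction.} The messages of one round consist of $U+O(P\log^2U)$ field elements. We write them in binary, padded to a length common to all rounds. The
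prover sends their encoding under Fact~\ref{fact:code}, and the judge then publishes the coins of that round's nodes. Let $\mathcal A$ consist of the encodings of
message sequences that pass all checks. The total length is $SU^2\polylog K$. With the coins and measurements hard-wired, a circuit of size $SU^2\polylog K$ can
re-encode the systematic bits and perform the checks. This proves properties 1 and 2.

\emph{Soundness.} Suppose that the claim is false. Decode the string of each round to the nearest encoding of a well-formed list of messages, breaking ties in a
fixed way. The decoded messages $\hat A_x$ are fixed before the coins of their round. There are $SUP=O(K^2)$ nodes and $|\FF|\ge K^3$. By (a), with probability at
least $0.9$ no $\hat A_x$ is lucky. Assume that this event holds.

Let $(A_x)$ be any message sequence that passes all checks. Suppose that it differs from $(\hat A_x)$ in at most $cU$ rounds. In each stage $s$, Fact~\ref{fact:egs}
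gives a path $i_1,\dots,i_P$ of $\Gamma$ that avoids those rounds. The nodes $(s,i_h,h)$, taken over all stages, form a path from the root to a final node. Along it,
$A_x=\hat A_x$ is not lucky. The root is wrong, so by (b) the final node is wrong under $(A_x)$. This contradicts its check.

Hence $(A_x)$ differs from $(\hat A_x)$ in more than $cU$ of the $SU$ rounds. In each such round the prover's string is at distance at least $\gamma/2$ from the
encoding of $(A_x)$. The overall distance therefore exceeds $c\gamma/(2S)$, which is property 3.

Finally, repeating positions replaces the code by another code of distance at least $\gamma$. The proofs of properties 2 and 3 use no other feature of the code.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ip}, part 2]
Run the interaction of Lemma~\ref{lem:robust}. The prover then appends a proof of membership in $\mathcal A$, padded to a fixed length. The judge rejects if
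$\mathcal A$ is empty. Otherwise it runs the test of Fact~\ref{fact:pcpp} with $\epsilon=\gamma_0/S$ and fresh coins. True claims are always accepted, and false ones
with probability at most $0.2$. The test reads at most $q_0S$ bits for an absolute constant $q_0\ge1$. Taking $S=\lfloor q/q_0\rfloor$ gives total length
$(K^2/q)\polylog K$.
\end{proof}

\section{Proof of Theorem~\ref{thm:planlb}}\label{app:planlb}

Let $\alpha_0=\gamma_0/6$. For a large constant $C'$, put
\[
K=\Big\lfloor\sqrt{kT/\alpha}\,/\log^{C'}T\Big\rfloor,\qquad S=\min\big\{K,\ \lfloor\gamma_0k/(6\alpha)\rfloor\big\}\ge1 .
\]
Since $k/\alpha\le T$, we have $K^2/S=O(T/\log^{C'}T)$ for either value of the minimum. So the interaction of Lemma~\ref{lem:robust} has at most $T$ prover bits. Repeat
its positions until the length lies in $[T/2,T]$, and fill the horizon with dummy actions.

Let $\xi_t$ be the coins published after action $t$, and append the results of the $O(K)$ measurements to $\xi_T$. Each pair $(u,v)$ defines an environment, and
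$\mathcal A$ is a function of $\xi$. Ignoring the dummy actions, set
\[
R(\xi,a)=3\alpha\cdot\max\big\{0,\ 1-(S/\gamma_0)\operatorname{dist}(a,\mathcal A)\big\}.
\]
Changing one action changes $R$ by at most $3\alpha(S/\gamma_0)(2/T)\le k/T$. By Lemma~\ref{lem:robust}, $\OPT=3\alpha$ if the claim is true, and $\OPT\le0.3\alpha$ if it
is false.

Suppose that a planner loses at most $\alpha$ using $N$ calls. Run it for one episode and accept with probability $R/(3\alpha)$. This accepts true claims with probability at
least $2/3$ and false claims with probability at most $0.1$. It uses $O((N+1)K)$ measurements. By Lemma~\ref{lem:disc}, $N=\Omega(2^K/K)$. As $K\ge\lfloor\sqrt T/\log^{C'}T\rfloor$,
the theorem follows with $C=C'+1$. \qed

\end{document}
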